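# A three-dimensional convex counterexample for the modified PRP conjugate gradient algorithm with fully averaged nonmonotone line search

Claude

*Autonomous unpublished manuscript*

**Abstract** Yuan and Wei apply a three-term Polak–Ribière–Polyak method with the Zhang–Hager line search to the Moreau–Yosida regularization of a convex function. Their main theorem states that, for every averaging weight $\rho\in[0,1]$, the gradients tend to zero and all accumulation points are optimal. We show that both conclusions fail for $\rho=1$ once the ratio of the first trial step $s$ to the regularization parameter $\lambda$ exceeds an absolute constant. The example is a Lipschitz convex function on $\Re^3$ that has a minimizer. All evaluations are exact and every first trial step is accepted, yet the function values stay away from the minimum and the iterates have a nonoptimal accumulation point. Large gradients can fill any summable sequence of fractions of the dyadic ranges of indices, and summability is necessary. For exact evaluations and functions bounded below, we prove that both conclusions hold if $\rho<1$, if $s<8\lambda/5$, if the iterates are bounded, if the dimension is at most two, or if the conjugate gradient terms are deleted.

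**Keywords** Nonsmooth convex minimization · Conjugate gradient · Nonmonotone line search · Counterexample

**Mathematics Subject Classification** 65K05 · 90C25 · 90C30

## 1 Introduction

Let $f:\Re^n\to\Re$ be convex and bounded below. The problem

$$\min_{x\in\Re^n} f(x) \tag{1.1}$$

has the same optimal value and solutions as the minimization of the Moreau–Yosida regularization

$$F(x)=\min_{z\in\Re^n}\Big\{f(z)+\frac1{2\lambda}\|z-x\|^2\Big\},\qquad \lambda>0. \tag{1.2}$$

Since $g=\nabla F$ is Lipschitz continuous, conjugate gradient (CG) methods can be applied to $F$. Yuan, Wei and Li [16] and Yuan and Wei [15] did this with safeguarded forms of the three-term Polak–Ribière–Polyak (PRP) direction of Zhang, Zhou and Li [18]. A recent method of this family, analyzed for bounded level sets, is given in [7].

The algorithm of [15] uses the line search of Zhang and Hager [17], which compares each trial value with a weighted mean of the past function values. The weight $\rho$ ranges over $[0,1]$, and $\rho=1$ gives the arithmetic mean. The main result [15, Theorem 4.1] asserts the following property, with no assumption on the level sets:

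$$\lim_{k\to\infty}\|g(x_k)\|=0,\ \text{ and every accumulation point of }\{x_k\}\text{ solves (1.1).} \tag{P}$$

Its proof derives a contradiction from a positive lower bound on the gradient norms at all large indices. This gives only $\liminf\|g(x_k)\|=0$.

The same distinction appears in the general theory. Zhang and Hager [17] obtain the full limit for weights bounded away from one, and the lower limit otherwise. Grapiglia and Sachs [4,5] bound the work needed to meet a small gradient, in [5] even for nonsummable nonmonotonicity. Qian et al. [12] prove convergence of the iterates of Zhang–Hager-type methods under a Kurdyka–Łojasiewicz assumption. To our knowledge, none of these results decides (P) for $\rho=1$. One might expect convexity to close the gap, and we shall see that it does so for steepest descent.

Known negative examples are of other kinds. Powell [11] made the PRP method fail on a nonconvex function. Das Gupta et al. [3] found strongly convex problems on which CG methods do no better than steepest descent. Bolte and Pauwels [2] constructed a smooth convex function on which steepest descent with exact line search has nonconvergent iterates, although the values converge to the minimum. The failures of the gradient and BFGS methods in [1,14] occur when those methods act directly on a nonsmooth function, which the regularization is meant to avoid.

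Our results, all for exact evaluations of $F$ and $g$, are as follows.

- If $\rho=1$ and $s/\lambda$ exceeds an absolute constant, where $s$ is the first trial step, then both parts of (P) can fail in $\Re^3$, for every Armijo constant. The function values need not approach the minimum even along a subsequence (Theorem 5.1).
- For $c>0$, the fractions of indices $k\in[2^j,2^{j+1})$ with $\|g(x_k)\|\ge c$ are always summable over $j$ (Lemma 4.2). For the parameters above, they can dominate any prescribed summable sequence in $[0,1]$ (Theorem 5.1).
- Property (P) holds if $\rho<1$, if $s<8\lambda/5$, if the iterates are bounded, or if $n\le2$. It also holds for steepest descent with the same line search (Theorem 4.1). Thus the example has the least possible dimension, and the CG terms are responsible for the failure.

Section 2 collects facts about the regularization. Section 3 states the algorithm and the idea of the example. The positive results are proved in Sect. 4, the example is constructed in Sect. 5, and Sect. 6 concludes. All norms are Euclidean.

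## 2 Results of convex analysis

We use the following standard facts (see [6]).

(i) The function $F$ is convex, $F\le f$, and $g$ is $1/\lambda$-Lipschitz. In particular,

$$\|g(x)\|^2\le \frac2\lambda\,\big(F(x)-\inf F\big). \tag{2.1}$$

(ii) If $h\in\partial f(p)$, then

$$g(p+\lambda h)=h,\qquad F(p+\lambda h)=f(p)+\frac\lambda2\|h\|^2. \tag{2.2}$$

(iii) The regularization of a sum of functions of separate variables is the sum of their regularizations.

(iv) If $F(x^i)$ is bounded above, $\|x^i\|\to\infty$ and $x^i/\|x^i\|\to e$, then $g(x)^Te\le0$ for every $x$. To see this, divide $F(x^i)\ge F(x)+g(x)^T(x^i-x)$ by $\|x^i\|$.

We also need a function with a prescribed regularization. Its formula follows the idea of smooth convex interpolation [13].

**Proposition 2.1** *For $u=(a,b)\in\Re^2$ let*

$$\varphi(u)=\max_{0\le q\le1}\Big\{c_q^Tu+\frac\lambda2\|c_q\|^2\Big\},\qquad c_q=(-q^2,2q).$$

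*Then $\varphi$ is convex and Lipschitz, and $\min\varphi=0$. Its regularization $\Phi$ satisfies $\Phi(u)=b^2/a$ whenever $a\ge4\lambda$ and $0\le b\le a$.*

*Proof* Convexity and Lipschitz continuity are clear, and the term $q=0$ gives $\varphi\ge0$. Let $q=b/a$ and $q'\in[0,1]$. At the point $u-\lambda c_q$, the term with index $q$ exceeds the term with index $q'$ by

$$(c_q-c_{q'})^Tu-\frac\lambda2\|c_q-c_{q'}\|^2\ge(a-4\lambda)(q-q')^2\ge0 .$$

Hence $c_q\in\partial\varphi(u-\lambda c_q)$, and (2.2) gives $\Phi(u)=c_q^Tu=b^2/a$. Taking $b=0$ shows that the minimum is zero. □

In the interior of this region we write

$$\Gamma=\frac{2b}a,\qquad \gamma=\nabla\Phi(u)=\Big(-\frac{\Gamma^2}4,\Gamma\Big),\qquad S=\mathrm{diag}(2,1),\qquad r=\sqrt{u^TSu}.$$

Direct calculation gives

$$u^TS\gamma=0. \tag{2.3}$$

Thus $r$ is constant along the gradient curves of $\Phi$.

## 3 Motivation and algorithm

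Write $F_k=F(x_k)$, $g_k=g(x_k)$, $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. The direction of [15] is

$$d_{k+1}=-g_{k+1}+\frac{(g_{k+1}^Ty_k^*)d_k-(g_{k+1}^Td_k)y_k^*}{D_k},\qquad y_k^*=y_k+A_ks_k, \tag{3.1}$$

where

$$D_k=\max\{2\|d_k\|\|y_k^*\|,\|g_k\|^2\},\qquad A_k=\max\Big\{0,\frac{(g_{k+1}+g_k)^Ts_k+3(F_k-F_{k+1})}{\|s_k\|^2}\Big\}. \tag{3.2}$$

Since $s_k$ is parallel to $d_k$, the terms with $A_k$ cancel in the numerator of (3.1). Therefore

$$d_{k+1}=-(1+\vartheta_k)g_{k+1}+\vartheta_kg_k+\beta_kd_k,\qquad \beta_k=\frac{g_{k+1}^Ty_k}{D_k},\quad \vartheta_k=\frac{g_{k+1}^Td_k}{D_k}. \tag{3.3}$$

**Algorithm 3.1** (the method of [15] with exact evaluations)

Step 0. Choose $x_0\in\Re^n$, $\sigma\in(0,1)$, $s>0$, $\lambda>0$ and $\rho\in[0,1]$. Put $d_0=-g_0$, $E_0=1$, $J_0=F_0$ and $k=0$.

Step 1. Stop if $g_k=0$.

Step 2. Let $\alpha_k$ be the first of $s,s/2,s/4,\dots$ such that

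$$F(x_k+\alpha_kd_k)\le J_k+\sigma\alpha_kg_k^Td_k, \tag{3.4}$$

and put $x_{k+1}=x_k+\alpha_kd_k$.

Step 3. Put $E_{k+1}=\rho E_k+1$ and $J_{k+1}=(\rho E_kJ_k+F_{k+1})/E_{k+1}$.

Step 4. Compute $d_{k+1}$ by (3.1), increase $k$ by one, and return to Step 1.

*Remark* In [15], subproblem (1.2) is solved to decreasing accuracies $\varepsilon_k\to0$ with $\varepsilon_k=o(\alpha_k^2\|d_k\|^2)$. An exact solution meets every such requirement. The other hypotheses there are that $F$ is bounded below and that the generalized Hessians are bounded, and the latter follows from (i). So every infinite run of Algorithm 3.1 satisfies the hypotheses of [15, Theorem 4.1]. As in that theorem, we study infinite runs and omit the positive stopping tolerance. The formula printed in [15] also sets $d_1=-g_1$; all our proofs hold with either choice of $d_1$.

We now describe the idea of the example. Take

$$f(z,u)=\psi(z)+\varphi(u),\qquad z\in\Re,\ u\in\Re^2, \tag{3.5}$$

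where $\psi$ is piecewise linear, and use unit steps. If $\gamma$ is much smaller than the $z$-component of the gradient, then the motion of $z$ almost determines $\beta_k$ and $\vartheta_k$. Let $v=(v_a,v_b)$ be the $u$-component of the direction, and put

$$\pi=-v_b/\Gamma,\qquad m=u^TSv/\Gamma^2. \tag{3.6}$$

Lemma 5.4 will show that, up to small errors,

$$\pi_{k+1}=1+\beta_k\pi_k,\qquad m_{k+1}=\beta_k(m_k+\pi_k^2)-\vartheta_k\pi_k, \tag{3.7}$$

and that one step changes $\Phi$ by $-\pi_k\Gamma^2$ and $r^2$ by $(2m_k+\pi_k^2)\Gamma^2$.

For steepest descent, $\pi_k=1$ and $m_k=0$, so $\Phi$ falls and $r$ grows. For the CG direction we shall find four cycles of $z$ that give all four combinations of signs. When $\lambda$ is small, the starting point can encode any sequence of these cycles. We can then keep $u$ near a nonoptimal level of $\Phi$, send it far away where the gradient is small, and bring it back as often as the line search allows.

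Three ingredients come from elsewhere. Large gradient steps are known to produce chaotic motion [8]. The breaking of conservation laws such as (2.3) by discrete steps is studied in [9]. Our coding of orbits uses the classical cone and nested interval argument of symbolic dynamics [10].

## 4 Properties and global convergence

In this section $f$ is any convex function bounded below, and $\{x_k\}$ is an infinite run of Algorithm 3.1. The first two lemmas are close to [15, Lemma 4.1] and to the estimates in [17].

**Lemma 4.1** *For all $k$, $g_k^Td_k=-\|g_k\|^2$ and $\|d_k\|^2\le\frac54\|g_k\|^2$.*

*Proof* The case $k=0$ is clear. By (3.1), $d_{k+1}=-g_{k+1}+W_kg_{k+1}$ with $W_k=(d_ky_k^{*T}-y_k^*d_k^T)/D_k$. This matrix is skew-symmetric, and $\|W_k\|\le\|d_k\|\|y_k^*\|/D_k\le1/2$. □

**Lemma 4.2** *Let $\delta_k=J_k-F_{k+1}$ and $\alpha_*=\min\{s,4(1-\sigma)\lambda/5\}$. Then $F_k\le J_k$, $\alpha_k\ge\alpha_*$, the sequence $J_k$ decreases to a limit $J_\infty$, and*

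$$\delta_k\ge\sigma\alpha_k\|g_k\|^2,\qquad \sum_{k}\frac{\delta_k}{E_{k+1}}<\infty. \tag{4.1}$$

*For each $c>0$, the fractions of indices $k\in[2^j,2^{j+1})$ with $\|g_k\|\ge c$ are summable over $j$.*

*Proof* By Lemma 4.1 and the Lipschitz continuity of $g$,

$$F(x_k+\alpha d_k)\le F_k-\alpha\Big(1-\frac{5\alpha}{8\lambda}\Big)\|g_k\|^2. \tag{4.2}$$

If $F_k\le J_k$, every $\alpha\le8(1-\sigma)\lambda/5$ therefore satisfies (3.4), so $\alpha_k\ge\alpha_*$. The first part of (4.1) is (3.4). Moreover, $J_{k+1}=J_k-\delta_k/E_{k+1}\ge F_{k+1}$. Induction and summation give the remaining claims about $F_k$, $J_k$ and $\delta_k$. Since $E_{k+1}\le k+2$, we obtain $\sum\|g_k\|^2/(k+2)<\infty$, which gives the last assertion. □

**Theorem 4.1** *Property (P) holds under any one of the following conditions:*

(a) $\rho<1$;

(b) $s<8\lambda/5$;

(c) *the sequence $\{x_k\}$ is bounded;*

(d) *formula (3.1) is replaced by $d_{k+1}=-g_{k+1}$;*

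(e) $n\le2$.

*Proof* Both lemmas also hold in case (d). By continuity of $g$, it suffices to prove $g_k\to0$. In case (a), $E_k$ is bounded and (4.1) applies. In case (b), we sum (4.2).

Now let $\rho=1$. By (2.1) it suffices to prove $J_\infty=\inf F$. Suppose this is false, and translate so that $F(0)<J_\infty$. By (4.1), there is an infinite set $\mathcal M$ along which $\delta_{k-1}+\delta_k\to0$. Along $\mathcal M$ we have

$$F_k\to J_\infty,\qquad g_k\to0,\qquad \|x_k\|\ge\frac{F_k-F(0)}{\|g_k\|}\to\infty. \tag{4.3}$$

This settles case (c).

In case (d), convexity, (4.1) and $F_k\ge J_\infty-\delta_{k-1}$ give

$$\|x_{k+1}\|^2\le\|x_k\|^2-2\alpha_*(J_\infty-F(0))+2s\delta_{k-1}+\frac s\sigma\delta_k .$$

The arithmetic means of $\delta_k$ tend to zero by (4.1) and Kronecker's lemma. Summation makes $\|x_k\|^2$ negative, a contradiction.

In case (e), we may assume $n=2$ by adding a dummy variable. Fix $F(0)<\ell<\ell'<J_\infty$. By (2.1), the step lengths are bounded by some $\Delta$. By convexity, $F\le F_0$ on every segment $[x_k,x_{k+1}]$. Let

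$$Z=\{x:\ \ell\le F(x)\le F_0,\ \|x\|\ge r_*\}.$$

On $Z$ we have $g(x)^Tx>0$. By this inequality, (iv) and compactness of the unit circle, we can choose $r_*$ so large that the angle between $g(x)$ and $x$ is within $1^\circ$ of a right angle on $Z$. We also take $r_*\ge100\Delta$, and so large that $Z$ misses the ray $\{tg_0:t\ge0\}$, along which $F\to\infty$.

Call step $k$ *ordinary* if $[x_k,x_{k+1}]\subset Z$. On such a segment, the direction of $x$ turns by less than $1^\circ$. By continuity, $g(x)$ stays within $1^\circ$ of the same one of the two directions perpendicular to $x$. By Lemma 4.1, $d_k$ is within $27^\circ$ of $-g_k$. Hence $F$ decreases along the segment, and the polar angle changes monotonically at rate at least $1/(2\|x\|)$ per unit length.

Suppose all late steps are ordinary. Then the polygonal path keeps one sense of rotation. Since $\log\|x\|$ changes at rate at most $1/\|x\|$ and is unbounded, the path turns through an infinite angle. It must cross the excluded ray, which is impossible. So infinitely many steps are not ordinary.

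Take a large $i\in\mathcal M$, and let $k<i$ be the last step before $i$ that is not ordinary. Then $k\to\infty$ as $i\to\infty$, and

$$F_{k+1}\ge F_{k+2}\ge\dots\ge F_i>\ell'.$$

The point $x_{k+1}$ is within distance $r_*+\Delta$ of a point where $F\le\ell$. Thus $\|g_{k+1}\|\ge c:=(\ell'-\ell)/(r_*+\Delta)$. By (4.3), $i\ge k+2$ when $i$ is large. Consequently $F_i\le F_{k+2}\le J_{k+1}-\sigma\alpha_*c^2$, which contradicts $F_i\to J_\infty$. □

## 5 The counterexample

### 5.1 Four cycles on the line

For large $R$ and $t\in[1,2]$, define sequences of period six by

$$(p_0,\dots,p_5)=(2,\,-58,\,-8,\,12,\,12-R,\,-t),\qquad \bar h_k=p_k-p_{k+1}, \tag{5.1}$$

$$\bar\beta_k=-\frac{\bar h_{k+1}}{2\bar h_k},\qquad \bar\vartheta_k=\frac{\bar\beta_k}{1+2\bar\beta_k}. \tag{5.2}$$

Explicitly, $(\bar h_0,\dots,\bar h_5)=(60,-50,-20,R,12+t-R,-2-t)$ and

$$(\bar\beta_0,\dots,\bar\beta_5)=\Big(\frac5{12},\ -\frac15,\ \frac R{40},\ \frac{R-12-t}{2R},\ -\frac{2+t}{2(R-12-t)},\ \frac{30}{2+t}\Big).$$

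The product of these six numbers is $1/64$. Hence (3.7), with coefficients (5.2), has a unique solution of period six. For that solution let

$$\Sigma_1(t)=\sum_{k=0}^5\pi_k,\qquad \Sigma_2(t)=\sum_{k=0}^5(2m_k+\pi_k^2).$$

**Lemma 5.1** *For every sufficiently large $R$ there are $1<t_1<t_2<t_3<t_4<2$ at which $(\Sigma_1,\Sigma_2)$ has the signs $(-,+)$, $(-,-)$, $(+,-)$ and $(+,+)$, respectively.*

*Proof* Asymptotic notation refers to $R\to\infty$, uniformly in $t$. Unrolling the first recursion over one period gives

$$\pi_2=\frac{64}{63}\big(1+\bar\beta_1+\bar\beta_1\bar\beta_0+\bar\beta_1\bar\beta_0\bar\beta_5\big)+O(1/R)=\frac{64}{63}\Big(\frac{43}{60}-\frac5{2(2+t)}\Big)+O(1/R).$$

The last bracket is negative at $t=1$ and positive at $t=2$. So the continuous function $X(t)=\pi_3=1+R\pi_2/40$ passes from below $-cR$ to above $cR$, for some $c>0$. Choose $t_1<\dots<t_4$ at which $X$ equals

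$$-R^{2/3},\quad -R^{1/3},\quad R^{1/3},\quad R^{2/3}.$$

At these four points the recursion gives, for large $R$,

$$\pi_2=o(1),\quad \pi_4=\tfrac12X+O(1),\quad \pi_5=1+o(1),\quad 8\le\pi_0\le12,\quad 4\le\pi_1\le6. \tag{5.3}$$

Thus $\Sigma_1=\frac32X+O(1)$ has the sign of $X$.

The second recursion reads $m_{k+1}=\bar\beta_k(m_k+e_k)$, where $e_k=\pi_k^2-\pi_k/(1+2\bar\beta_k)$. Let $\omega_k$ be the periodic solution of $\omega_k=\bar\beta_k(1+\omega_{k+1})$. Summing $(1+\omega_{k+1})m_{k+1}=\omega_k(m_k+e_k)$ over a period yields

$$\Sigma_2=\sum_{k=0}^5\pi_k^2+2\sum_{k=0}^5\omega_ke_k .$$

Unrolling gives $\omega_3=\frac{64}{63}(\frac12+\frac1{64})+O(1/R)=\frac{11}{21}+O(1/R)$. We then find successively

$$\omega_2\sim\frac{4R}{105},\quad \omega_1\sim-\frac{4R}{525},\quad \omega_0\sim-\frac R{315},\quad \omega_5\sim-\frac{2R}{21(2+t)},\quad \omega_4\sim\frac1{21}.$$

By (5.3), $e_2=o(1)$, while $e_3$ and $e_4$ are positive and $O(X^2)$. The numbers $e_5,e_0,e_1$ are positive and bounded, and $e_1=\pi_1(\pi_1-5/3)\ge9$.

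If $|X|=R^{2/3}$, it follows that $\Sigma_2\ge R^{4/3}-O(R)>0$. If $|X|=R^{1/3}$, it follows that $\Sigma_2\le18\omega_1+o(R)<0$. □

We next make these cycles into subgradient orbits of one convex function. Let $H\ge58R$ be a parameter, to be chosen last. Define $\psi$ by $\psi(0)=0$ and the slopes in Table 1.

**Table 1** Slopes of $\psi$

| Interval | Slope |
|---|---|
| $(-\infty,\,12-R)$ | $-3R$ |
| $(12-R,\,-58)$ | $-R/4$ |
| $(-58,\,-8)$ | $-21$ |
| $(-8,\,-t_4)$ | $-4$ |
| $(-t_{i+1},\,-t_i)$, $i=1,2,3$ | $-2-(t_i+t_{i+1})/2$ |
| $(-t_1,\,12/R-1)$ | $-3$ |
| $(12/R,\,2)$ | $58$ |
| $(2,\,12)$ | $R-1$ |
| $(12,\,\infty)$ | $H$ |

The remaining interval around zero is filled by the rule $\psi'(z/R)=\psi'(z)/R$ for almost all $z\in(12-R,12)$. The slopes are nondecreasing and bounded. Hence $\psi$ is convex and Lipschitz, with minimum $\psi(0)=0$. Also $\psi(z/R)=\psi(z)/R^2$ on $[12-R,12]$.

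A *scale* is a number $G\in\{1,R^{-1},R^{-2},\dots\}$. Let $G,G'$ be scales with $G'/G\in\{R^{-1},1,R\}$, and let $L$ be a positive integer. The *block of type $i$ from $G$ to $G'$* is the following path $p_0,\dots,p_N$, with $N=6L+5$. It starts at $2G$, makes $L$ laps of the cycle (5.1) with $t=t_i$ multiplied by $G$, and ends with the five moves

$$2G\to-58G\to-8G\to12G\to(12-R)G\to2G'.$$

Put $\bar h_k=p_k-p_{k+1}$ for $k<N$, and $\bar h_N=60G'$. The *nominal coefficients* $\bar\beta_k,\bar\vartheta_k$ of the block are obtained by substituting

$$g_k=\bar h_k,\qquad d_k=s_k=-\bar h_k,\qquad F_k=\psi(p_k)$$

in (3.2) and (3.3). They depend on the scales only through $G'/G$, and they do not depend on $H$.

**Lemma 5.2** *If $R$ is sufficiently large, then in every block $\bar h_k$ lies in the interior of $\partial\psi(p_k)$, and the nominal coefficients on the $L$ laps are given by (5.2).*

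*Proof* The inclusions are read from Table 1. For the last move they amount to $-3RG<(12-R)G-2G'<-RG/4$.

For the second claim we may take $G=1$. Table 1 gives

$$\psi(2)=116+o(1),\qquad 0\le\psi(-t_i)\le8,\qquad 0\le\psi(-8)\le32,$$

$$\psi(-58)=\psi(-8)+1050,\qquad \psi(12)=10R+O(1),\qquad \psi(12-R)=R^2/4+O(R).$$

These values yield Table 2.

**Table 2** The two terms that determine $A_k$

| $k$ | $3(\psi(p_k)-\psi(p_{k+1}))$ | $\bar h_k(\bar h_k+\bar h_{k+1})$ |
|---|---|---|
| 0 | negative | $600$ |
| 1 | $3150$ | $3500$ |
| 2 | $-30R+O(1)$ | $-20R+400$ |
| 3 | negative | positive |
| 4 | $3R^2/4+O(R)$ | $R^2+O(R)$ |
| 5 | at most $-324+o(1)$ | at least $-224$ |

In each row the first term is smaller than the second, so $A_k=0$. Moreover, $y_k=\bar h_{k+1}-\bar h_k$ has sign opposite to $\bar h_k$, and $2|y_k|>|\bar h_k|$. Thus $D_k=-2\bar h_ky_k$, and (3.3) gives (5.2). □

From now on $R$ and $t_1,\dots,t_4$ are fixed.

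**Lemma 5.3** *There are $K\ge2$ and $L$ with the following property. If (3.7) is run through a block with its nominal coefficients and $|\pi_0|,|m_0|\le K$, then $|\pi_N|,|m_N|\le K-1$. For a block of type $i$, the sums $\sum_{k<N}\pi_k$ and $\sum_{k<N}(2m_k+\pi_k^2)$ have absolute value at least $2$ and the signs of $\Sigma_1(t_i)$ and $\Sigma_2(t_i)$.*

*Proof* Each lap divides the deviation of $\pi$ from the periodic solution by $64$. The deviation of $m$ obeys the same contraction with a geometrically decaying forcing term. So both deviations decay geometrically, uniformly for bounded initial data.

Choose $K$ such that, for all twelve choices of $i$ and $G'/G$, the last five moves send the periodic value of $(\pi,m)$ into $[2-K,K-2]^2$. This choice does not involve $L$. The first claim then holds for large $L$. The two sums equal $L\Sigma_1(t_i)+O(1)$ and $L\Sigma_2(t_i)+O(1)$ as $L\to\infty$, which gives the second. □

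We fix $K$ and $L$ as well.

### 5.2 Exact iterates that follow a block

Let $f$ be given by (3.5). In this subsection we study the iteration $x_{k+1}=x_k+d_k$ with direction (3.1). The line search is checked in Sect. 5.3.

Let $\eta>0$ be small, and put $I(\bar h)=\{h:|h-\bar h|\le\eta|\bar h|\}$. By Lemma 5.2, $I(\bar h_k)\subset\partial\psi(p_k)$ for all blocks and all $H\ge58R$, provided $\eta$ is small enough.

A *state* at position $k$ of a block is a triple $(h,u,v)$ with $h\in I(\bar h_k)$. It represents

$$x=(p_k+\lambda h,\,u),\qquad g=(h,\gamma),\qquad d=(-h-\xi,\,v),\qquad \xi=\frac{\gamma^T(\gamma+v)}h. \tag{5.4}$$

Here the gradient comes from (2.2), and the first component of $d$ is forced by Lemma 4.1.

A *curve* is a family of states, one for each $h\in I(\bar h_k)$, such that the differences between any two members satisfy

$$\|\Delta u\|+\|\Delta v\|\le|\Delta h|. \tag{5.5}$$

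A curve at the start of a block is *admissible at scale $G$* if all its states satisfy

$$a,b>0,\qquad 1\le b^2/a\le5,\qquad rG^2\ge\eta^{-2},\qquad |\pi|,|m|\le K, \tag{5.6}$$

where $\pi$ and $m$ are defined by (3.6).

**Lemma 5.4** *There are absolute constants $\eta\in(0,1/2)$ and $M\ge1$ such that the following holds for $0<\lambda\le\eta^2$ and $H\ge58R$. On an admissible curve at scale $G$, $r$ varies by at most $1$ and $\Phi$ by at most $G^2/2$. Given such a curve and a block of type $i$ from $G$ to $G'$, there is a closed subinterval of $I(60G)$ whose states are carried by $N$ iterations onto a curve over $I(60G')$ with $a,b>0$ and $|\pi|,|m|\le K$. Each of these trajectories satisfies:*

(a) *$\Phi(u_0)-\Phi(u_N)$ has the sign of $\Sigma_1(t_i)$ and absolute value in $[1/r(u_0),M/r(u_0)]$;*

(b) *$r(u_N)^3-r(u_0)^3$ has the sign of $\Sigma_2(t_i)$ and absolute value in $[1,M]$;*

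(c) *$\|u_k-u_0\|\le1$, $|F_k-\Phi(u_0)|\le MG^2$ and $\|g_k\|^2\le MG^2$ for $0\le k\le N$.*

*Proof* The constants in $O(\cdot)$ depend only on the fixed numbers $R,t_i,K,L$. The ratios $|\bar h_k|/G$ take finitely many positive values.

Take the unit disc centered at the $u$-component of one initial state. By (5.6), Proposition 2.1 applies on this disc when $\eta$ is small. On the disc, $r$ and $\Gamma$ are constant up to factors $1+O(\eta)$, and

$$5\le r\Gamma^2\le30,\qquad \Gamma=O(\eta G),\qquad \|\nabla^2\Phi\|=O(\Gamma^2). \tag{5.7}$$

By (5.5), $u$ varies by at most $120\eta G$ on the initial curve. This proves the first assertion.

We now proceed by induction over the $N$ moves. Suppose we have a curve at position $k$ on which $\pi,m=O(1)$ and $u$ is within $O(\eta G)$ of the center of the disc. Since $2av_a+bv_b=m\Gamma^2$, we have

$$v=(O(\Gamma^2),\,-\pi\Gamma),\qquad \xi=O(\eta^2G). \tag{5.8}$$

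Primes denote the next iterate, and we write $z'=p_{k+1}+\lambda h'$. Then

$$\lambda h'=\bar h_k-(1-\lambda)h-\xi,\qquad u'=u+v,\qquad v'=-(1+\vartheta)\gamma'+\vartheta\gamma+\beta v. \tag{5.9}$$

*The next interval is covered.* By (5.4), (5.5) and (5.7), $|\Delta\xi|=O(\eta)|\Delta h|$. So for small $\eta$, the map $h\mapsto h'$ is continuous and decreasing, with

$$|\Delta h'|\ge|\Delta h|/(2\lambda). \tag{5.10}$$

At the two ends of $I(\bar h_k)$ we have $\lambda h'=\pm\eta|\bar h_k|+O(\eta^2G)$. On $I(\bar h_{k+1})$ we have $\lambda h'=O(\eta^2G)$. Hence a closed subinterval is mapped exactly onto $I(\bar h_{k+1})$. We restrict to this subinterval, where $g'=(h',\gamma')$.

*The image is a curve.* By (3.2) and (3.3), $\beta$ and $\vartheta$ are functions of

$$g/G,\qquad g'/G,\qquad d/G,\qquad (F(x)-F(x'))/G^2 .$$

They are Lipschitz on bounded sets where $g/G$ and $d/G$ are bounded away from zero, as they are here. By (2.2),

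$$F(x)-F(x')=\psi(p_k)-\psi(p_{k+1})+\frac\lambda2(h^2-h'^2)+\Phi(u)-\Phi(u').$$

Comparison with the nominal data, and then between two states, gives

$$\beta=\bar\beta_k+O(\eta),\qquad \vartheta=\bar\vartheta_k+O(\eta),\qquad |\Delta\beta|+|\Delta\vartheta|=O\Big(\frac{|\Delta h|+|\Delta h'|}G\Big).$$

In (5.9), these coefficients multiply vectors of norm $O(\eta G)$. With (5.10) we obtain

$$\|\Delta u'\|+\|\Delta v'\|=O(|\Delta h|)+O(\eta)|\Delta h'|=O(\eta)|\Delta h'|.$$

Thus (5.5) is preserved for small $\eta$.

*The recursion (3.7) holds approximately.* Identity (2.3) gives $u'^TS\gamma'=0$ and $u'^TS\gamma=v^TS\gamma$. Hence

$$u'^TSv'=\vartheta\,v^TS\gamma+\beta\,(u^TSv+v^TSv).$$

Together with (5.8) and the $b$-component of the last equation in (5.9), this yields

$$\pi'=1+\bar\beta_k\pi+O(\eta),\qquad m'=\bar\beta_k(m+\pi^2)-\bar\vartheta_k\pi+O(\eta). \tag{5.11}$$

Since $N$ is fixed, this completes the induction.

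Finally, (5.7) and (5.8) give

$$\Phi(u)-\Phi(u')=(\pi+O(\eta))\Gamma^2,\qquad r(u')^2-r(u)^2=(2m+\pi^2+O(\eta))\Gamma^2.$$

By (5.11), the values of $(\pi,m)$ throughout the block are within $O(\eta)$ of those in Lemma 5.3. For small $\eta$, that lemma and $5\le r\Gamma^2\le30$ give the terminal bound $K$ and statements (a) and (b). Statement (c) follows from (5.4), (5.7), (5.8) and $\psi(p_k)=O(G^2)$. □

### 5.3 Failure of global convergence

It remains to join the blocks so that the line search accepts every step.

**Theorem 5.1** *There is an absolute constant $\Lambda$ with the following property. Let $\rho=1$, $\sigma\in(0,1)$ and $s\ge\Lambda\lambda$. Let $w_j\in[0,1]$ satisfy $\sum_jw_j<\infty$, and put*

$$\mathcal K=\bigcup_{j\ge0}\{k\in\mathbb N:\ 2^j\le k\le(1+w_j)2^j\}.$$

*Then there are a Lipschitz convex function $f:\Re^3\to\Re$ with $\min f=0$ and a starting point for which Algorithm 3.1 has an infinite run such that:*

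(a) *$\alpha_k=s$ for all $k$;*

(b) *$f(x_k)\ge F(x_k)\ge2/s$ for all $k$;*

(c) *the subsequence $\{x_k\}_{k\in\mathcal K}$ is bounded, and $\inf_{k\in\mathcal K}\|g_k\|>0$.*

*In particular, the gradients do not tend to zero, accumulation points exist, and none of them solves (1.1).*

*Proof* Take $\Lambda=\eta^{-2}$. Replacing $(f,s,\lambda)$ by $(sf,1,\lambda/s)$ does not change the iterates, so we may assume $s=1$ and $\lambda\le\eta^2$. We use the function (3.5). Two initial steps will be followed by blocks $\nu=0,1,\dots$, where block $\nu$ consists of the steps $k$ with $2+\nu N\le k<2+(\nu+1)N$.

*Step 1: the targets.* Let $\mathcal N$ consist of $0$ and the numbers of the blocks that meet $\mathcal K$. Put $B=2M+1$. For large $r_0$, define

$$\varrho_\nu=\big(r_0^3+\tfrac12\,\mathrm{dist}(\nu,\mathcal N)\big)^{1/3},\qquad \tau_\nu=\sqrt{r_0}/\varrho_\nu .$$

We claim that

$$\sum_\nu\frac{\tau_\nu}{\nu+1}<\infty. \tag{5.12}$$

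The part with $\nu\in\mathcal N$ is finite because $\sum_{k\in\mathcal K}1/k\le\sum_j(w_j+2^{-j})$. In each range $[2^i,2^{i+1})$, the complement of $\mathcal N$ consists of a bounded number of intervals. The sum of $\mathrm{dist}(\nu,\mathcal N)^{-1/3}$ over these intervals is $O(2^{2i/3})$. This proves (5.12).

For an integer $T\ge16B\sqrt{r_0}$, put

$$\chi_\nu=4B\sum_{i\ge\nu}\frac{\tau_i}{i+T},\qquad \ell_\nu=3+\chi_\nu-B\tau_\nu .$$

We choose first $r_0$, then $T$, and finally $H$. By (5.12), we can arrange $\chi_0\le1$. We have $\chi_\nu-\chi_{\nu+1}\le1/(4\varrho_\nu)$ and $|\tau_{\nu+1}-\tau_\nu|\le\sqrt{r_0}\,\varrho_\nu^{-4}$. So for large $r_0$,

$$2B\tau_\nu\le1,\qquad |\ell_{\nu+1}-\ell_\nu|+|\tau_{\nu+1}-\tau_\nu|\le\frac1{2\varrho_\nu},\qquad \frac{2M+1}{\varrho_\nu}\le\frac{\tau_\nu}2. \tag{5.13}$$

Let $G_\nu$ be the largest scale with $G_\nu^2\le\tau_\nu$. Then $G_\nu^2>\tau_\nu/R^2$ and $G_{\nu+1}/G_\nu\in\{R^{-1},1,R\}$.

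We shall construct, at the start of each block $\nu$, an admissible curve at scale $G_\nu$ on which

$$|r-\varrho_\nu|\le2,\qquad |\Phi-\ell_\nu|\le\tau_\nu . \tag{5.14}$$

These bounds imply $1\le\Phi\le5$ and $rG_\nu^2\ge\sqrt{r_0}/(2R^2)$. For large $r_0$ they therefore imply the two middle conditions of (5.6).

*Step 2: the initial curve.* Choose $u_0$ in the positive quadrant with $r(u_0)=r_0$ and $\Phi(u_0)=\ell_0$. Take $z_0=2H+O(1)$, where now $H\to\infty$.

The first two iterates lie in the region $z\ge12+\lambda H$, where the regularization of $\psi$ is affine with slope $H$. Hence $d_0$, $d_1$ and $u_2$ do not depend on $z_0$. By (3.3) and $D_0\ge\|g_0\|^2$, we have $\|d_1+g_1\|=O(\|y_0\|)$, where $y_0=(0,\gamma(u_1)-\gamma(u_0))$. Thus the two steps change $u$ by $O(r_0^{-1/2})$ and $\Phi$ by $O(r_0^{-1})$, with absolute constants. Since $\varrho_0=r_0$ and $\tau_0=r_0^{-1/2}$, the point $u_2$ satisfies (5.14) for large $r_0$.

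The difference $z_0-z_2=2H+O(1)$ does not depend on $z_0$. So a closed interval of values of $z_0$ is mapped onto the points $z_2=2G_0+\lambda h$ with $h\in I(60G_0)$.

As functions of $h$, the numerators of $\beta_1$ and $\vartheta_1$ have size and Lipschitz constant $O(H)$. The denominator satisfies $D_1\ge H^2$ and has Lipschitz constant $O(H)$. Hence $v_2+\gamma(u_2)$ has size and Lipschitz constant $O(1/H)$. For large $H$, (5.5) holds and $(\pi,m)$ is close to $(1,0)$. This gives the required curve for $\nu=0$.

*Step 3: the choice of blocks.* Given the curve for $\nu$, let $\tilde u$ be the $u$-component of one of its states. By Lemmas 5.1 and 5.4, we can choose a block from $G_\nu$ to $G_{\nu+1}$ that

- decreases $r$ if $r(\tilde u)>\varrho_\nu$, and increases it otherwise;
- decreases $\Phi$ if $\Phi(\tilde u)>\ell_\nu$, and increases it otherwise.

We check the upper bounds in (5.14) for each trajectory given by Lemma 5.4. The lower bounds are symmetric.

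If $r-\varrho_\nu>1$, then $r(\tilde u)>\varrho_\nu$, so $r^3$ falls by at least $1$. The target $\varrho_\nu^3$ changes by at most $1/2$. Since $r/\varrho_\nu$ is close to one for large $r_0$, the difference between $r$ and its target does not increase. If $r-\varrho_\nu\le1$, the new difference is at most $2$, because both terms change by $O(r_0^{-2})$.

If $\Phi-\ell_\nu>\tau_\nu/2$, then $\Phi(\tilde u)>\ell_\nu$, so $\Phi$ falls by at least $1/(2\varrho_\nu)$. If $\Phi-\ell_\nu\le\tau_\nu/2$, then $\Phi$ rises by at most $2M/\varrho_\nu$. In both cases (5.13) shows that the new value is at most $\ell_{\nu+1}+\tau_{\nu+1}$.

Thus the new curve satisfies (5.14) and is admissible. The construction gives a nested sequence of nonempty compact intervals of values of $z_0$. We take $z_0$ in their intersection. The resulting unit-step sequence follows every chosen block.

*Step 4: the line search.* We have

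$$F_0=(2-\lambda/2)H^2+O(H),\qquad F_1=F_0-H^2+O(1),\qquad F_2=O(1),$$

and both $\|g_0\|^2$ and $\|g_1\|^2$ equal $H^2+O(1)$. Since $\sigma<1$ and $\lambda\le1/4$, the unit step satisfies (3.4) for $k=0,1$ when $H$ is large.

For a step $k$ in block $\nu$, Lemma 5.4(c) and (5.14) give

$$F_k\ge3+\chi_\nu-2B\tau_\nu\ge2,\qquad F_{k+1}+\|g_k\|^2\le3+\chi_\nu\le4. \tag{5.15}$$

Because $\rho=1$, $J_k$ is the arithmetic mean of $F_0,\dots,F_k$. Separating the two initial values, the complete blocks and the current block, we get

$$(k+1)\big(J_k-F_{k+1}-\|g_k\|^2\big)\ge F_0+F_1-8+N\sum_{i<\nu}(\chi_i-\chi_\nu-2B\tau_i)-N .$$

By the definition of $\chi_\nu$,

$$\sum_{i<\nu}(\chi_i-\chi_\nu-2B\tau_i)=2B\sum_{i<\nu}\Big(\frac{2(i+1)}{i+T}-1\Big)\tau_i\ge-T,$$

since the terms with $i\ge T$ are nonnegative and $2B\tau_i\le1$. Choose $H$ so large that also $F_0+F_1\ge8+N(T+1)$. Then the unit step satisfies (3.4) for every $k$. Our sequence is therefore a run of Algorithm 3.1, and (a) holds.

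Statement (b) follows from (5.15) and the size of $F_0$ and $F_1$. If $k\in\mathcal K$ and $k\ge2$, its block has $\varrho_\nu=r_0$. By (5.14), Lemma 5.4(c) and (5.4), these iterates lie in a bounded set. For a minimizer $x^*$, convexity gives $\|g_k\|\ge2/\|x_k-x^*\|$, which proves (c). □

*Remark* By Lemma 4.2, this run has $\liminf\|g_k\|=0$. So the stopping test of [15] is eventually met for every positive tolerance. However small the tolerance is, the point returned has objective error at least $2/s$.

## 6 Conclusion

The convergence theorem of [15] does not hold on its whole stated parameter range. With $\rho=1$ and a large ratio $s/\lambda$, the CG terms can hold an exact run above the minimum of a convex function on $\Re^3$ and return it infinitely often to a bounded set. The summability of the dyadic fractions of large gradients in Lemma 4.2 cannot be improved there. Theorem 4.1 shows that full averaging, unbounded iterates, a third variable and the CG terms are all needed for such a failure.

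The constant $\Lambda$ is large, and we have not tried to optimize it. The range $8/5\le s/\lambda<\Lambda$ with $\rho=1$ and $n\ge3$ remains open. The parameters used in the experiments of [15], namely $\rho=1/2$ and $s=\lambda$, lie in the range where exact runs satisfy (P).
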